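# WHEN DISENTANGLEMENT IS NOT NEEDED: ONE ROTATION CIPHER IS KEY-OPTIMAL FOR EVERY SEMANTIC FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned joint source-channel codes can be encrypted by a secret rotation, which leaves Gaussian channel noise unchanged. To save key, it has been proposed to isolate the private semantic factors and encrypt only those. Isolating them requires supervision. In this work, we determine how much key the supervision can save. For every dimension $n\ge3$ and every key length, we construct one fixed list of rotations for latent vectors that are uniform on the sphere. For all private factors simultaneously, it leaks at most $\varepsilon$ bits more than the best scheme designed for that factor whose key is $(1+o(1))\log(1/\varepsilon)$ bits shorter. This overhead is independent of the dimension, the key length and the factor, and its leading term is optimal. The main tool is a new amplification theorem. From any measure-preserving action with a spectral gap, and for any $1<p<2$, it produces $K$ short words whose average has $L^p$ norm within a constant factor of the optimal value $K^{-(1-1/p)}$.

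## 1 INTRODUCTION

Joint source-channel coding (JSCC) maps similar source samples to nearby channel inputs, and a cipher for JSCC should preserve this geometry. Secret rotations do so exactly. Yu et al. (2016) study random codebooks of rotations for Gaussian sources under an asymptotic distortion criterion. For learned codes, Tung & Gündüz (2023) encrypt the whole representation, while Sun et al. (2024) protect a learned private part.

Our starting point is the joint source-channel-encryption coding (JSCEC) model of Anonymous (2027), where only the private block is rotated, with the aim of saving key and computation. That work proves that an unsupervised encoder may place any amount of private information in the public block, and that weak supervision removes the ambiguity. Its guarantee uses a Haar random rotation, i.e., an infinite key. This leaves open how many key bits a semantic factor needs, and how many of them are saved by knowing where the factor is.

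Secrecy for a known function of the message is studied by Shkel et al. (2021). On finite alphabets, short keys can also hide all functions at once, as in entropic security (Russell & Wang, 2002; Dodis & Smith, 2005) and maximal correlation secrecy (Li & El Gamal, 2014). These ciphers rely on expanders or hashing and need not respect any geometry. For rotations, the difficulty is the order of quantifiers. Random rotations work on average for a factor fixed in advance. To be immune to non-identifiability, one finite list must work for every measurable factor, and there is no finite union bound over these.

This is a spectral problem. Lubotzky et al. (1986) solve it optimally for $SO(3)$. Arithmetic constructions in higher dimensions have dimension-dependent constants (Clozel, 2002). Building on Baer & Haah (2026), Anshu et al. (2026) obtain a bounded number of elements of $SU(d)$ with a gap that is uniform in $d$. A constant gap determines the key length only up to a constant multiple. The amplification of Jeronimo et al. (2022), which extends Ta-Shma (2017), converts any gap into $K$ words with $L^2$ norm $K^{-1/2}2^{O((\log K)^c)}$ for some $0<c<1$. The resulting key overhead still grows without bound with the key length.

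Our main finding is that the overhead can be made independent of everything except the tolerated extra leakage. The contributions are as follows:

1. We construct a rotation cipher that competes with every supervised scheme on every private factor (Theorem 1), and we show that its overhead is optimal to first order (Proposition 2).
2. We prove that any spectral gap can be amplified with only a constant loss in $L^p$, for every $1<p<2$ (Theorem 2).
3. We give a bounded set of sparse rotations with a uniform gap on $SO(n)$ (Proposition 1). As a result, a $\kappa$-bit key is applied in $O(n\kappa)$ arithmetic operations.
4. We determine the optimal leakage of every factor at every key length up to an absolute constant (Corollary 1).

## 2 UNIVERSAL JOINT SOURCE-CHANNEL-ENCRYPTION CODING

We first describe the model and the benchmark. We then state the main theorem, its two ingredients and its limits. All proofs are in Appendix A. Logarithms are binary, and random variables take values in standard Borel spaces.

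### 2.1 General Model

A source sample $\mathbf u$ is encoded into a channel input $\mathbf x\in\mathbb X$. Here $\mathbb X$ is the unit sphere in $\mathbb R^n$ or, for a Lie group latent layer, $SO(n)$. We write $\sigma$ for the invariant probability measure on $\mathbb X$. A *private factor* is any random variable $\mathbf s$ jointly distributed with $\mathbf x$. It need not be a latent coordinate or a deterministic function of the source.

#### 2.1.1 Source Coding

An admissible model in the sense of Anonymous (2027) maps $\mathbf u$ bijectively to a latent vector in $\mathbb R^d$, $d\ge2$, with a factorised density. Every such model, however entangled, gives a uniform channel input.

To see this, use the marginal distribution functions to transform the latent vector into $\mathbf w\sim\mathcal N(0,I_d)$. Let $\tau$ be the increasing function of $\|\mathbf w\|$ that is distributed as one coordinate of a uniform unit vector in $\mathbb R^{d+1}$. Then
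$$\mathbf x=\big(\sqrt{1-\tau^2}\,\mathbf w/\|\mathbf w\|,\ \tau\big)$$
has law $\sigma$ with $n=d+1$, and it determines $\mathbf u$ almost surely. To allow for imperfect models, we assume only that $\mathbf x$ has density at most $2^\delta$ with respect to $\sigma$.

#### 2.1.2 Channel Model and Encryption

A *$\kappa$-bit rotation cipher* is a public list $\Omega_1,\dots,\Omega_K\in SO(n)$ with $K=2^\kappa$. The key $\mathrm k$ is uniform and independent of $(\mathbf s,\mathbf x)$, and the transmitter sends $\mathbf c=\Omega_{\mathrm k}\mathbf x$. There is no nonce or other randomness.

The receiver computes $\Omega_{\mathrm k}^T(\mathbf c+\mathbf n)=\mathbf x+\Omega_{\mathrm k}^T\mathbf n$. For white Gaussian noise $\mathbf n$, this is statistically the unencrypted link, at every signal-to-noise ratio. The eavesdropper is computationally unbounded and observes $\mathbf c$ without noise. The leakage is $I(\mathbf s;\mathbf c)$.

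#### 2.1.3 Supervised Benchmark

**Definition 1** *A supervised scheme with $\kappa'$ key bits is a pair $(\mathbf c',\mathrm k')$, jointly distributed with $(\mathbf s,\mathbf x)$, where $\mathrm k'$ takes at most $2^{\kappa'}$ values and $(\mathbf c',\mathrm k')$ determines a sufficient statistic $\mathbf v=v(\mathbf x)$ for $\mathbf s$. Sufficiency means that $\mathbf s-\mathbf v-\mathbf x$ is a Markov chain.*

The case $\mathbf v=\mathbf x$ covers every scheme whose noiseless output can be decrypted, including any invertible disentangling map followed by selective encryption. If $\mathbf s$ is a function of $\mathbf x$, the scheme may deliver $\mathbf v=\mathbf s$ alone. It may read the true value of $\mathbf s$ and use private randomness, and it need not tolerate channel noise.

### 2.2 Proposed Method

#### 2.2.1 Key Cost of Unsupervised Representation Learning

**Theorem 1** *For every $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. For all integers $n\ge3$ and $\kappa\ge0$ there is a $\kappa$-bit rotation cipher such that*
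$$I(\mathbf s;\mathbf c)\le I(\mathbf s;\mathbf c')+C_\beta\,2^{-\beta(\kappa-\kappa'-\delta)}. \tag{1}$$
*This holds simultaneously for all $\delta,\kappa'\ge0$, all laws of $(\mathbf s,\mathbf x)$ in which $\mathbf x$ has density at most $2^\delta$, and all supervised schemes with $\kappa'$ key bits.*

*Each $\Omega_k$ is a product of at most $C_\beta\kappa$ matrices, each a coordinate permutation or a layer of rotations in disjoint coordinate planes.*

For an admissible model $\delta=0$. The fixed cipher then matches any supervised scheme to within $\varepsilon$ using $\beta^{-1}\log(C_\beta/\varepsilon)$ more key bits. Letting $\beta\to1$ slowly as $\varepsilon\to0$ gives an overhead of $(1+o(1))\log(1/\varepsilon)$.

#### 2.2.2 Base Rotations

For an invertible measure-preserving map $g$, write $(gf)(x)=f(g^{-1}x)$. Let $L^p_0$ denote the complex $L^p$ functions with mean zero.

**Proposition 1** *There are absolute constants $M$ and $\lambda\in(0,1)$ such that, for every $n\ge3$, some $g_1,\dots,g_M\in SO(n)$ satisfy*
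$$\Big\|\frac1M\sum_{i=1}^Mg_if\Big\|_2\le\lambda\|f\|_2\qquad\text{for all }f\in L^2_0(\mathbb X). \tag{2}$$
*Each $g_i$ is a permutation matrix or a layer of rotations by $\pm\arccos(-3/5)$ in disjoint coordinate planes.*

This is an orthogonal counterpart of Corollary 2.18 of Anshu et al. (2026). Like theirs, our proof combines a continuous random walk with an expander theorem of Kassabov. We use the parallel Kac walk (see Chen et al., 2026), which gives sparse matrices in every dimension.

#### 2.2.3 Amplification with Constant Loss

**Theorem 2** *Fix $M\ge1$, $\lambda\in(0,1)$ and $p\in(1,2)$. There is $C=C(M,\lambda,p)$ such that, for every $K=2^\kappa$, there are words $w_1,\dots,w_K$ of length at most $C\kappa$ in $M$ letters with the following property. Substitute for the letters any invertible measure-preserving maps of any probability space $(\mathbb X,\sigma)$ that satisfy (2). Then $T=K^{-1}\sum_kw_k$ satisfies*
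$$\|Tf\|_p\le C\,K^{-(1-1/p)}\|f\|_p\qquad\text{for all }f\in L^p_0. \tag{3}$$

On a nonatomic space this is optimal up to $C$. Indeed, any $K$ maps satisfy $\|T1_Y\|_p\ge K^{-(1-1/p)}\|1_Y\|_p$, and the mean of $1_Y$ is negligible as $\sigma(Y)\to0$.

The theorem also applies outside encryption. By Hölder's inequality, (3) gives $\sigma(\bigcup_kw_kY)\ge c\min\{1,K\sigma(Y)\}$ with $c>0$ independent of $K$. So every bounded-degree family of Cayley expanders has generating multisets whose vertex expansion is linear in their size.

The words are read along paths of a layered graph that gradually narrows. The current vertex stores the key entropy that has not yet passed into $\mathbb X$. Recycling entropy through such a buffer goes back to Raz & Reingold (1999) and Capalbo et al. (2002). The analysis over several consecutive steps is inspired by Ben-Aroya & Ta-Shma (2011) and Ta-Shma (2017). For $L^p$ estimates on trees and lossless expanders, see Kamber (2016) and Doron et al. (2023). The new point is that, for $p<2$, the losses of all layers can be made summable while the buffer shrinks to constant size.

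#### 2.2.4 Limitations of Universal Ciphers

**Proposition 2** *Let $\mathbf x$ be uniform.*

*(a) For every $\kappa$-bit rotation cipher there is a fair bit $\mathbf s=s(\mathbf x)$ with $I(\mathbf s;\mathbf c)\ge2^{-\kappa-2}$. A supervised scheme hides this bit perfectly with one key bit.*

*(b) Replace $\mathbb X$ by a torus and the rotations by finitely many translations. Then for every $\varepsilon>0$ some fair bit $\mathbf s=s(\mathbf x)$ has $I(\mathbf s;\mathbf c)\ge1-\varepsilon$.*

Both parts follow from standard arguments. By (a), an overhead of $\log(1/\varepsilon)-3$ bits is necessary. By (b), Theorem 1 fails for $n=2$ and for latent layers that are compact connected commutative Lie groups.

## 3 CONSEQUENCES

**Corollary 1** *Let $\mathbf x$ be uniform. After enlarging $C_\beta$, the cipher of Theorem 1 has the following properties for every private factor.*

*(a) If $I(\mathbf s;\mathbf x)<\infty$ and $\iota$ is the information density of $(\mathbf s,\mathbf x)$, then*
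$$\mathbb E(\iota-\kappa)_+-1\le I(\mathbf s;\mathbf c)\le\mathbb E(\iota-\kappa)_++C_\beta .$$
*The lower bound holds for every supervised scheme with $\kappa$ key bits.*

*(b) If $\mathbf s$ takes at most $R$ values, then $I(\mathbf s;\mathbf c)\le C_\beta(R2^{-\kappa})^\beta$.*

*(c) The maximal correlation of $\mathbf s$ and $\mathbf c$ is at most $C_\beta2^{-\beta\kappa/2}$. If $\mathbf s$ is uniform on $R\ge2$ values, the same bound holds for the advantage $(\Pr[\hat{\mathbf s}=\mathbf s]-1/R)/(1-1/R)$ of every estimator $\hat{\mathbf s}(\mathbf c)$.*

If i.i.d. samples are encoded jointly with $r$ key bits per sample, (a) and the law of large numbers show that the leakage per sample tends to the optimal value $(I(\mathbf s;\mathbf u)-r)_+$. One sequence of ciphers achieves this for all factors.

Part (b) also gives a finite-key form of Proposition 2 of Anonymous (2027). Suppose that a block $\mathbf x_{\mathbb C}$ is sent in the clear and that the encrypted block is uniform given $\mathbf x_{\mathbb C}$. Conditioning on $\mathbf x_{\mathbb C}$ bounds the leakage by $I(\mathbf s;\mathbf x_{\mathbb C})+C_\beta(R2^{-\kappa})^\beta$.

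The advantage in (c) is the secrecy metric of that work, now bounded over all probes. Part (c) is also the relevant guarantee when $I(\mathbf s;\mathbf x)=\infty$, since every supervised scheme with a finite key then has infinite leakage.

## 4 CONCLUSION

The location of a private factor is not identifiable without supervision, but the factor can be protected at essentially the optimal key cost without locating it. In the worst case, supervision is worth $(1+o(1))\log(1/\varepsilon)$ key bits.

The model has limits. The key must be fresh for each frame. If the eavesdropper has side information $\mathbf t$, the guarantee must be applied to $(\mathbf s,\mathbf t)$, which may need a longer or even infinite key. Disentanglement remains useful in that case, and when public factors must be readable without the key. Deterministic bandwidth expansion should follow the cipher, so that $\mathbf x$ has a density. Finally, our constants are very large, so we make no claim about practical key sizes, and we do not obtain (3) at $p=2$.

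## A APPENDIX

### A.1 Proof of Proposition 1

We use three published results.

* **Kac's walk** (Maslen, 2003; Carlen et al., 2003, Section 6). A rotation by a uniform angle in a uniformly chosen coordinate plane has spectral gap $\frac{n+2}{2n(n-1)}\ge\frac1{2n}$ on $L^2(SO(n))$, for $n\ge3$.
* **Rotations of $\mathbb R^3$** (Lubotzky et al., 1986). Let $\vartheta=\arccos(-3/5)$. The average of the six rotations by $\pm\vartheta$ about the coordinate axes has norm at most $\sqrt5/3$ in every nontrivial irreducible representation of $SO(3)$.
* **Alternating groups** (Kassabov, 2007). The groups $\mathrm{Alt}(n)$ have generating sets of bounded size with Kazhdan constants bounded away from zero.

Say that $\mathcal A$ *controls* $\mathcal B$ if $\sup_{g\in\mathcal B}\|gf-f\|\le C\sup_{g\in\mathcal A}\|gf-f\|$ for every vector $f$ of every unitary representation, with an absolute constant $C$. Control is transitive, and a set controls bounded products of its elements and their inverses.

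For a compact subgroup $H$, let $\Pi_H$ be the projection onto its invariant vectors. Then
$$\|f-\Pi_Hf\|\le\sup_{g\in H}\|gf-f\|\le2\|f-\Pi_Hf\|.$$
Hence $\mathcal A$ controls $H$ whenever some probability measure on $\mathcal A\cap H$ has norm bounded away from one in all nontrivial irreducible representations of $H$.

Let $\mathcal T$ be the set of all layers of rotations in disjoint coordinate planes. Let $\mathcal D\subset\mathcal T$ consist of the layers with angles in $\{0,\pm\vartheta\}$.

**Step 1: $\mathcal T$ controls $SO(n)$.** First let $n\ge4$ be even. For a pair of coordinates $e$, let $\Pi_e$ be the projection for the rotations of that plane. For a matching $\mathfrak m$, let $\Pi_{\mathfrak m}=\prod_{e\in\mathfrak m}\Pi_e$.

Take $\mathfrak m$ to be a uniform perfect matching. In a nontrivial irreducible representation, let $f$ be a unit eigenvector of $\mathbb E\Pi_{\mathfrak m}$ with eigenvalue $\alpha\in[0,1]$. Then $\mathbb E\|(I-\Pi_{\mathfrak m})f\|^2=1-\alpha$.

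Choose distinct $e,e'\in\mathfrak m$ uniformly. Put $V=e\cup e'$ and $\varphi=\Pi_{\mathfrak m\setminus\{e,e'\}}f$. Decompose $f=\sum_{S\subseteq\mathfrak m}f_S$ orthogonally, where $f_S$ is annihilated by the projections indexed by $S$ and fixed by the others. Then $(I-\Pi_e\Pi_{e'})\varphi$ is the sum of the $f_S$ with $\emptyset\ne S\subseteq\{e,e'\}$. Each nonempty $S$ is included with probability at most $4/n$, so
$$\mathbb E\|(I-\Pi_e\Pi_{e'})\varphi\|^2\le4(1-\alpha)/n .$$

The other edges determine $V$ and $\varphi$. Given them, $\{e,e'\}$ is uniform over the three matchings of $V$. Every element of $SO(V)\cong SO(4)$ is a product of six coordinate plane rotations, and each plane belongs to one of these matchings. Therefore
$$\mathbb E\|(I-\Pi_{SO(V)})\varphi\|^2\le C(1-\alpha)/n .$$

Form a pair $\bar e$ from a uniform point of $e$ and a uniform point of $e'$. Then $\bar e$ is uniform. Given $\bar e$, the matching $\mathfrak m$ is uniform among those not containing $\bar e$. Matchings containing $\bar e$ satisfy $(I-\Pi_{\bar e})\Pi_{\mathfrak m}=0$. The gap of Kac's walk and Jensen's inequality give
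$$\frac{\alpha^2}{2n}\le\alpha^2\,\mathbb E\|(I-\Pi_{\bar e})f\|^2\le\mathbb E\|(I-\Pi_{\bar e})\Pi_e\Pi_{e'}\varphi\|^2\le\frac{C(1-\alpha)}n .$$
The last step holds because $(I-\Pi_{\bar e})\Pi_e\Pi_{e'}$ annihilates $SO(V)$-invariant vectors. Thus $\alpha$ is bounded away from one, as required.

For odd $n$, use $SO(n)=SO(n-1)\,SO(2)\,SO(n-1)$, where the middle factor rotates the last two coordinates.

**Step 2: $\mathcal D$ controls $\mathcal T$.** Consider a subgroup $SO(3)^k$ acting on disjoint triples of coordinates. The product of $k$ copies of the six-point measure is supported on $\mathcal D$. Irreducible representations of this subgroup are tensor products, so the measure has norm at most $\sqrt5/3$ in each nontrivial one. Hence $\mathcal D$ controls all such subgroups. Every element of $\mathcal T$ is a product of at most three elements of such subgroups.

**Step 3: a bounded set controls $\mathcal D$.** For bounded $n$, use $\mathcal D$ itself. Otherwise let $k=\lfloor n/4\rfloor$, and let $R_l$ rotate the ordered planes $(1,2),\dots,(2l-1,2l)$ by $\vartheta$. Take $R_1$, $R_k$ and Kassabov's generators. They control all conjugates of $R_1$ and $R_k$ by $\mathrm{Alt}(n)$. Since $\mathrm{Alt}(n)$ is $(n-2)$-transitive, the conjugates of $R_k$ include the layer on any $k$ disjoint ordered planes.

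Multiply two such layers that share $k-l$ planes with opposite orientations and are otherwise disjoint. This uses $k+l\le n/2$ planes and produces any prescribed layer on $2l$ planes, $0\le l\le k$. Since $\lfloor n/2\rfloor\le2k+1$, one further conjugate of $R_1$ suffices to reach every element of $\mathcal D$.

We now have a bounded set that controls $SO(n)$. Every $f\in L^2_0(\mathbb X)$ therefore satisfies $\|gf-f\|\ge c\|f\|$ for some $g$ in the set, and so $\|f+gf\|\le\sqrt{4-c^2}\,\|f\|$. Pad the set to a fixed size $M$ with at least one copy of the identity. This gives (2). ∎

### A.2 Proof of Theorem 2

Let $E$ denote integration over $\mathbb X$. Since $\|T-E\|_{1\to1}\le2$, the Riesz–Thorin theorem shows that (3) for one exponent implies (3) for every smaller exponent above one. We may therefore assume $4/3\le p<2$. Put
$$q=\frac p{p-1}\in(2,4],\qquad\eta=\frac12-\frac1q=\frac1p-\frac12,\qquad\gamma=\lceil2/\eta\rceil,\qquad h=\lceil4/\eta\rceil .$$

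Let $P=M^{-1}\sum_ig_i$. For $j\ge2$, let $\ell_j$ be the least integer with $2\lambda^{\ell_j/2}\le j^{-\gamma h}$. Interpolating (2) with the trivial $L^1$ and $L^\infty$ bounds gives
$$\|P^\ell-E\|_{u\to u}\le j^{-\gamma h}\qquad(\ell\ge\ell_j,\ \ 4/3\le u\le4), \tag{4}$$
and the same for $P^*$. Since $\ell_j=O(\log j)$, there is an integer $\nu\ge1$ with $M^{\ell_j}\le j^\nu$ for all $j\ge2$. Set $m=8(h+1)\nu+4\gamma h+4$.

We fix a sufficiently large $j_0\ge2h$, depending only on $M,\lambda,p$. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $M,\lambda,p$, and not on the choice of $j_0$.

**The words.** Let $t>j_0+h$. For $j_0\le j\le t$, let $B_j$ be a set whose size $N_j$ is the least power of two that is at least $j^m$. For $j_0<j\le t$, choose a power of two $D_j\in[j^\gamma,4j^\gamma)$ and tables
$$\Gamma_j:B_j\times[D_j]\to B_{j-1},\qquad a_j:B_j\to[M]^{\ell_j}.$$
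We view $\Gamma_j$ as a bipartite multigraph and $a_j(b)$ as a word labelling $b$. The average degree on the side $B_{j-1}$ is $\Delta_j=D_jN_j/N_{j-1}$, and $j^\gamma\le D_j\le\Delta_j\lesssim j^\gamma$.

A key is a tuple $(b_t,r_t,\dots,r_{j_0+1})$ with $b_t\in B_t$ and $r_j\in[D_j]$. It defines a path by $b_{j-1}=\Gamma_j(b_j,r_j)$, and the word $a_{j_0+1}(b_{j_0+1})\cdots a_t(b_t)$. The number of keys is
$$K=N_t\prod_{j=j_0+1}^tD_j=N_{j_0}\prod_{j=j_0+1}^t\Delta_j, \tag{5}$$
and the words have length $\sum_j\ell_j\lesssim\log K$.

Each $D_j$ has two possible values, so for fixed $t$ the value $\log K$ ranges over $t-j_0+1$ consecutive integers. Its least value grows by $O(\log t)$ when $t$ grows by one. Hence every sufficiently large $\kappa$ occurs. For the remaining $\kappa$, use empty words and enlarge $C$.

**The operators.** Give each $B_j$ the uniform probability measure, and let $J$ denote averaging over it. Define
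$$H_j\varphi(b')=\frac1{\Delta_j}\sum_{(b,r):\,\Gamma_j(b,r)=b'}\varphi(b),\qquad W_jF(x,b)=F(a_j(b)^{-1}x,b).$$
On functions of $(x,b)$, the operators $H_j$ and $J$ act on $b$. Put $A_j=H_jW_j$. All these operators are positive and preserve the total integral, and $W_j$ is an isometry of every $L^u$. Regarding $f$ as a function on $\mathbb X\times B_t$, we have
$$Tf=JA_{j_0+1}\cdots A_tf. \tag{6}$$

**Lemma 1** *Let $L_j=2\log N_j$. Independent uniformly random tables satisfy the following for all $j_0<j\le t$ with probability at least $0.99$.*

*(T1) Every vertex of $B_{j-1}$ has at most $2\Delta_j$ preimages under $\Gamma_j$.*

*(T2) $\|H_j-J\|_{2\to2}\le j^{(1-\gamma)/2}$.*

*(T3) Every $U\subseteq B_j$ with $|U|\le N_jj^{-3\gamma}$ has at least $(D_j-L_j)|U|$ neighbours in $B_{j-1}$.*

*(T4) Suppose $j+h\le t$. From a uniform vertex of $B_{j+h}$, follow four independent uniform paths to $B_j$, and let $\mu$ be the law of their $4(h+1)$ labels. Let $\mu_0$ be the corresponding law on a rooted tree with branching numbers $D_{j+h},\dots,D_{j+1}$ and independent uniform labels. Then $\|\mu-\mu_0\|_1\le j^{-2\gamma h}$.*

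*Proof.* It suffices to show that each condition fails with probability $O(j^{-2})$.

For (T1), the Chernoff bound gives failure probability at most $N_{j-1}e^{-\Delta_j/3}$.

For (T2), the matrix $\Delta_j(H_j-J)$ is a sum of independent centred matrices $Z_{b,r}$ of norm at most one. They satisfy $\|\sum\mathbb EZZ^T\|\le\Delta_j$ and $\|\sum\mathbb EZ^TZ\|\le D_j$. By the rectangular matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), the norm of the sum exceeds $y$ with probability at most $2N_j\exp(-y^2/(2\Delta_j+2y/3))$. Take $y$ to be a large constant times $\sqrt{\Delta_j\log j}$. Passing to probability measures costs only the bounded factor $\sqrt{N_j/N_{j-1}}$.

For (T3), fix $U$ and expose its edges one at a time. Each repeats an earlier endpoint with conditional probability at most $D_j|U|/N_{j-1}\le\Delta_jj^{-3\gamma}$. The probability of at least $L_j|U|$ repeats is at most
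$$\binom{D_j|U|}{L_j|U|}(\Delta_jj^{-3\gamma})^{L_j|U|}\le(eD_j\Delta_jj^{-3\gamma})^{L_j|U|}\le2^{-L_j|U|}=N_j^{-2|U|}.$$
The sum over nonempty $U$ is at most $2/N_j$.

For (T4), fix the four sequences of edge choices. Let $Z_b$ be the array of labels read from $b\in B_{j+h}$. For $b\ne b'$, expose the paths from both roots layer by layer, treating common prefixes as the same tree node. There are at most eight tree nodes per layer. Until two distinct nodes land on the same vertex, all new endpoints are independent and uniform. Such a collision therefore has probability at most $28h/N_j$. Without one, $Z_b$ and $Z_{b'}$ are independent and have the tree law for these edge choices.

It follows that the empirical frequency of each array over $b$ differs from its tree probability by $O(N_j^{-1/2})$ in root mean square. There are at most $(2j)^{4(h+1)\nu}$ arrays. Summing over them and averaging over the edge choices gives
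$$\mathbb E\|\mu-\mu_0\|_1\lesssim j^{4(h+1)\nu-m/2}=j^{-2\gamma h-2}.$$
Markov's inequality finishes the proof. ∎

Fix such tables. The conditions do not involve the action, so the same words serve every action.

The next lemma says that one layer contracts at almost exactly the optimal rate, up to an error governed by the average over the buffer.

**Lemma 2** *For $\varphi\ge0$ on $B_j$,*
$$\|H_j\varphi\|_p\le(1+O(j^{-2}))\Delta_j^{-1/q}\|\varphi\|_p+2j^{3\gamma}J\varphi .$$

*Proof.* Let $U=\{\varphi>j^{3\gamma}J\varphi\}$, so that $|U|\le N_jj^{-3\gamma}$. By (T1), the part of $\varphi$ outside $U$ contributes at most $2j^{3\gamma}J\varphi$.

By (T3) and Hall's theorem, we can select $D_j-L_j$ edges at each $b\in U$ so that all selected edges have distinct endpoints. Write $\Delta_jH_j(\varphi1_U)=\psi_1+\psi_2$, where $\psi_1$ comes from the selected edges. Using (T1) and Hölder's inequality for $\psi_2$, we have
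$$\sum\psi_1^p\le D_j\sum\varphi^p,\qquad\sum\psi_2^p\le(2\Delta_j)^{p-1}L_j\sum\varphi^p .$$
After normalising the measures,
$$\|H_j(\varphi1_U)\|_p\le\Delta_j^{-1/q}\big(1+(L_j/D_j)^{1/p}(2\Delta_j)^{1/q}\big)\|\varphi\|_p .$$
The second term in parentheses is $O(j^{-2\eta\gamma}\log j)=O(j^{-2})$. ∎

We bound the error term by looking back $h$ layers. Put $j^+=\min(j+h,t)$ and $Q_j=JW_jA_{j+1}\cdots A_{j^+}$.

**Lemma 3** *Let $j_0<j\le t$ and $u\in\{p,2\}$. Let $F$ be a function on $\mathbb X\times B_{j^+}$, assumed independent of $b$ if $j+h>t$. Then*
$$\|Q_jF\|_u\lesssim j^{-\gamma h/2}\|F\|_u+\Big|\int F\Big| .$$

*Proof.* Suppose first that $j+h>t$. Then $Q_jF$ is the average of $a_j(b_j)\cdots a_t(b_t)F$ over a uniform path. By (T4) at index $t-h$, the law of these labels is within $O(j^{-2\gamma h})$ of uniform in $\ell^1$. Thus $\|Q_jF-P^\ell F\|_u\lesssim j^{-2\gamma h}\|F\|_u$ with $\ell=\ell_j+\dots+\ell_t$, and (4) gives the claim.

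Now let $j+h\le t$. The adjoint is
$$Q_j^*\psi(x,b)=\mathbb E\,\psi\big(a_j(b_j)\cdots a_{j+h}(b_{j+h})x\big),$$
with the average taken over paths from $b_{j+h}=b$. Let $v\in\{2,4\}$ and $\psi\in L^v_0$. Expanding $\|Q_j^*\psi\|_v^v$ expresses it as the $\mu$-expectation of a function of the labels. By Hölder's inequality, that function has modulus at most $\|\psi\|_v^v$. By (T4), replacing $\mu$ with $\mu_0$ changes the expectation by at most $j^{-2\gamma h}\|\psi\|_v^v$.

We estimate the expectation on the tree. At a leaf with label $a$, put $\Psi=\psi\circ a$. At any other node with label $a$, put $\Psi=\bar\Psi\circ a$, where $\bar\Psi$ is the average of the functions at its children. Write $|||\Psi|||=(\mathbb E\|\Psi\|_v^v)^{1/v}$. The $\mu_0$-expectation equals $|||\Psi_{\rm root}|||^v$.

All these functions have mean zero on $\mathbb X$. Averaging over the label of a node and using (4) gives $\|\mathbb E\Psi\|_v\le j^{-\gamma h}|||\Psi|||$. For i.i.d. centred complex variables and $v\in\{2,4\}$, expanding the power gives
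$$\mathbb E\Big|\frac1D\sum_{r=1}^DY_r\Big|^v\le(3^{1/4}D^{-1/2})^v\,\mathbb E|Y_1|^v .$$
The functions at the children of a node are i.i.d. Applying the last inequality at each $x$ after centring, we get
$$|||\Psi_{\rm parent}|||\le(j^{-\gamma h}+2\cdot3^{1/4}j^{-\gamma/2})\,|||\Psi_{\rm child}|||\le4j^{-\gamma/2}\,|||\Psi_{\rm child}||| .$$

Iterating $h$ times and adding the error from (T4) gives $\|Q_j^*(I-E)\|_{v\to v}\lesssim j^{-\gamma h/2}$ for $v=2,4$. Interpolation gives the same bound for $v=q$. By duality, $\|(I-E)Q_j\|_{u\to u}\lesssim j^{-\gamma h/2}$ for $u=p,2$. Finally, $EQ_jF=\int F$. ∎

Define the target decay $\Lambda_j=\prod_{l=j+1}^t\Delta_l^{-1/q}$. By (5), $\Lambda_{j_0}=(N_{j_0}/K)^{1/q}$. In $L^2$, functions of mean zero decay much faster than this target.

**Lemma 4** *Let $j_0<i\le t$, and let $G$ be a function on $\mathbb X\times B_i$ with $\int G=0$. Then*
$$\frac{\|A_{j_0+1}\cdots A_iG\|_2}{\Lambda_{j_0}}\lesssim i^{\gamma h}2^{j_0-i}\,\frac{\|G\|_2}{\Lambda_i}.$$

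*Proof.* Put $G_j=A_{j+1}\cdots A_iG$ and $\alpha_j=2^{-j}\|G_j\|_2/\Lambda_j$. By (T1) and interpolation, $\|A_j\|_{2\to2}\le2$. So in each of the first $h$ steps, $\alpha_{j-1}\lesssim i^\gamma\alpha_j$.

In the later steps $j+h\le i$, and
$$G_{j-1}=(H_j-J)W_jG_j+Q_jG_{j+h}.$$
Since $\int G_{j+h}=0$, (T2) and Lemma 3 give
$$\alpha_{j-1}\lesssim j^{1/2-\gamma\eta}\alpha_j+j^{\gamma(1/q-h\eta)}\alpha_{j+h}.$$
Both exponents are negative. For large $j_0$ this implies $\alpha_{j-1}\le\max(\alpha_j,\alpha_{j+h})$. Hence $\alpha_{j_0}\lesssim i^{\gamma h}\alpha_i$. ∎

**Completion of the proof.** At each layer we split off the small values of the current function. Lemma 4 handles these, and Lemmas 2 and 3 handle the large values.

Let $f\in L^p_0$ with $\|f\|_p=1$, and put $\omega=\gamma h/(2(p-1))$. Starting from $F_t=f$, define
$$F_j^{\rm lo}=F_j\,1\{|F_j|\le j^\omega\|F_j\|_p\},\qquad F_j^{\rm hi}=F_j-F_j^{\rm lo},\qquad F_{j-1}=A_jF_j^{\rm hi}.$$
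Then
$$\|F_j^{\rm lo}\|_2\le j^\omega\|F_j\|_p,\qquad\|F_j^{\rm hi}\|_1\le j^{-\gamma h/2}\|F_j\|_p. \tag{7}$$

By positivity, $|F_j^{\rm hi}|\le A_{j+1}\cdots A_{j^+}|F_{j^+}^{\rm hi}|$. Also, $F_t^{\rm hi}$ does not depend on $b$. Lemma 3 and (7) therefore give
$$\big\|JW_j|F_j^{\rm hi}|\big\|_p\le\big\|Q_j|F_{j^+}^{\rm hi}|\big\|_p\lesssim j^{-\gamma h/2}\|F_{j^+}\|_p .$$
Apply Lemma 2 to $W_j|F_j^{\rm hi}|(x,\cdot)$ for each $x$, and then Minkowski's inequality in $x$. We obtain
$$\|F_{j-1}\|_p\le(1+O(j^{-2}))\Delta_j^{-1/q}\|F_j\|_p+O(j^{3\gamma-\gamma h/2})\|F_{j^+}\|_p .$$

Let $y_j=\|F_j\|_p/\Lambda_j$. We have $\Lambda_{j^+}/\Lambda_{j-1}\lesssim j^{\gamma(h+1)/q}$, and
$$3\gamma-\frac{\gamma h}2+\frac{\gamma(h+1)}q=\gamma\Big(3+\frac1q-h\eta\Big)\le-\frac\gamma2\le-2 .$$
Thus $y_{j-1}\le(1+O(j^{-2}))\max_{l\ge j}y_l$. Since $y_t=1$ and $\sum j^{-2}<\infty$, we have $y_j\lesssim1$ for all $j$.

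By (6) and the definition of the splitting,
$$Tf=JF_{j_0}+\sum_{i=j_0+1}^tJA_{j_0+1}\cdots A_iF_i^{\rm lo}.$$
The operator $JA_{j_0+1}\cdots A_i$ maps each constant to itself, and $Tf$ has mean zero. We may therefore subtract from $F_{j_0}$ and from each $F_i^{\rm lo}$ its total integral without changing the sum. Lemma 4, (7) and $\|\cdot\|_p\le\|\cdot\|_2$ now give
$$\|Tf\|_p\lesssim\Lambda_{j_0}\Big(1+\sum_{i>j_0}i^{\gamma h+\omega}2^{j_0-i}\Big)\le C(M,\lambda,p)\,K^{-1/q}.\qquad∎$$

### A.3 Proofs of the Leakage Bounds

Fix $\beta\in(0,1)$, and put $p=1+\beta$ and $q=p/\beta$. The cipher consists of the words of Theorem 2 evaluated at the rotations of Proposition 1. It has the factorisation stated in Theorem 1, and it satisfies (3) with a constant $C_0$ depending only on $\beta$.

**Lemma 5** *If $\mathbf x$ has conditional density $f_s$ with respect to $\sigma$ given $\mathbf s=s$, then, with $C$ depending only on $\beta$,*
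$$I(\mathbf s;\mathbf c)\le\frac1\beta\,\mathbb E\log\Big(1+C\big(f_{\mathbf s}(\mathbf x)/K\big)^\beta\Big).$$

*Proof.* Given $\mathbf s=s$, the ciphertext has density $Tf_s$. Hence $I(\mathbf s;\mathbf c)\le\mathbb E\,D(Tf_{\mathbf s}\|\sigma)$, and it suffices to treat $\mathbf x$ with a single density $f$.

Put $\theta=\max(1,f/K)$, $\zeta=\min(1,f/K)^\beta$ and $g=f\theta^{-1/q}$. We may assume $\mathbb E\log\theta(\mathbf x)<\infty$. By the inequalities of Jensen and Hölder,
$$D(Tf\|\sigma)-\mathbb E\log\theta(\mathbf x)=\mathbb E\log\frac{Tf(\mathbf c)}{\theta(\mathbf x)}\le q\log\int(Tf)^{1/q}\,Tg\,d\sigma\le\frac1\beta\log\|Tg\|_p^p .$$

For $a\ge0$ and real $y$, we have $|a+y|^p\le a^p+pa^{p-1}y+2|y|^p$. This follows by integrating the derivative of $|\cdot|^p$, which is $\beta$-Hölder with constant at most $2p$. Take $a=\int g\le1$ and $y=T(g-a)$, which has mean zero. By (3),
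$$\|Tg\|_p^p\le1+C_1K^{-\beta}\|g\|_p^p=1+C_1\mathbb E\zeta(\mathbf x),\qquad C_1=2(2C_0)^p .$$

Therefore $\beta D(Tf\|\sigma)\le\mathbb E\log(\theta^\beta e^{C_1\zeta})$. By convexity, $e^{C_1\zeta}\le1+(e^{C_1}-1)\zeta$. Moreover, $\theta^\beta\zeta=(f/K)^\beta$ and $\theta^\beta\le1+(f/K)^\beta$. The lemma follows with $C=e^{C_1}$. ∎

**Proof of Theorem 1.** We may assume $I(\mathbf s;\mathbf c')<\infty$. Then
$$I(\mathbf s;\mathbf x)=I(\mathbf s;\mathbf v)\le I(\mathbf s;\mathbf c')+\kappa'<\infty .$$
So the laws of $(\mathbf s,\mathbf v)$ and $(\mathbf s,\mathbf c')$ have densities $\rho$ and $\rho'$ with respect to the products of their marginals. Choose $\rho$ so that $\int\rho(s,v)\,dP_{\mathbf s}(s)=1$ for every $v$. By sufficiency, $\iota=\log\rho(\mathbf s,\mathbf v)$ and $f_{\mathbf s}(\mathbf x)\le2^\delta\rho(\mathbf s,\mathbf v)$ almost surely.

Put $Y=\rho'(\mathbf s,\mathbf c')$ and $Z=2^{-\kappa'}\rho(\mathbf s,\mathbf v)/Y$. Write $\mathbf v=\mathrm{dec}(\mathbf c',\mathrm k')$. Bounding the term of the true key by the sum over all keys gives
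$$\mathbb EZ\le2^{-\kappa'}\sum_k\iint\rho(s,\mathrm{dec}(c',k))\,dP_{\mathbf s}(s)\,dP_{\mathbf c'}(c')\le1. \tag{8}$$
We also have $\mathbb E[1/Y]\le1$. The inequality $\ln\max(1,Y/e)\le\ln Y-1+1/Y$ then yields
$$\mathbb E\log\max(1,Y/e)\le I(\mathbf s;\mathbf c'). \tag{9}$$

Let $a=\kappa-\kappa'-\delta$. Then $f_{\mathbf s}(\mathbf x)/K\le2^{-a}ZY$, so
$$1+C\big(f_{\mathbf s}(\mathbf x)/K\big)^\beta\le\max(1,Y/e)^\beta\,\big(1+C(e2^{-a}Z)^\beta\big).$$
Lemma 5 and (9) give
$$I(\mathbf s;\mathbf c)\le I(\mathbf s;\mathbf c')+\frac{Ce^\beta\log e}{\beta}\,2^{-\beta a}\,\mathbb EZ^\beta .$$
By (8) and Jensen's inequality, $\mathbb EZ^\beta\le1$. This proves (1). ∎

**Proof of Corollary 1.** (a) Here $f_{\mathbf s}(\mathbf x)=2^\iota$, so the upper bound follows from Lemma 5. For a supervised scheme with $\kappa'=\kappa$ and finite leakage, use $Y$ and $Z$ as above:
$$\mathbb E(\iota-\kappa)_+-I(\mathbf s;\mathbf c')=\mathbb E\log\max(Z,1/Y)\le\log\mathbb E(Z+1/Y)\le1 .$$
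The rotation cipher itself satisfies Definition 1, with $\mathbf v=\mathbf x$.

(b) We have $f_s\le1/\Pr[\mathbf s=s]$, so $\mathbb Ef_{\mathbf s}(\mathbf x)\le R$. Apply Lemma 5 and Jensen's inequality.

(c) Interpolating (3) with $\|T-E\|_{\infty\to\infty}\le2$ gives $\chi:=\|T-E\|_{2\to2}\le C_\beta K^{-\beta/2}$. This norm is the maximal correlation of $\mathbf x$ and $\mathbf c$. It bounds that of $\mathbf s$ and $\mathbf c$ because $\mathbf s-\mathbf x-\mathbf c$ is a Markov chain. For uniform $\mathbf s$,
$$\Pr[\hat{\mathbf s}=\mathbf s]-\frac1R=\sum_s\mathrm{Cov}(1_{\mathbf s=s},1_{\hat{\mathbf s}=s})\le\chi\Big(1-\frac1R\Big).$$
The last step uses the Cauchy–Schwarz inequality and the fact that the variances in each family of indicators sum to at most $1-1/R$. ∎

**Proof of Proposition 2.** (a) Partition $\mathbb X$ into $N=2K+2$ cells of equal measure. Let $\xi$ equal $1$ on a uniformly random half of the cells and $-1$ on the rest. Then $\mathbb E\,\xi(x)\xi(x')\ge-1/(N-1)$ for all $x,x'$, and the expectation is $1$ when $x=x'$. Hence
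$$\mathbb E\|T\xi\|_2^2\ge\frac1K-\frac1{N-1}\ge\frac1{2K}.$$
Fix $\xi$ with $\|T\xi\|_2^2\ge1/(2K)$, and put $\mathbf s=\xi(\mathbf x)$. Since $\mathbb E[\mathbf s\mid\mathbf c]=T\xi(\mathbf c)$, Pinsker's inequality gives $I(\mathbf s;\mathbf c)\ge\frac12\|T\xi\|_2^2\ge1/(4K)$. A one-bit one-time pad applied to $\mathbf s$ is a supervised scheme with zero leakage.

(b) Let $\phi:\mathbb X\to\mathbb R/\mathbb Z$ be a coordinate of the torus. By Dirichlet's simultaneous approximation theorem, for every $\varepsilon'>0$ there is an integer $l\ge1$ such that all $l\phi(\Omega_k)$ are within $\varepsilon'$ of zero. The bit $\mathbf s=1\{l\phi(\mathbf x)\in[0,1/2)\}$ is fair. The same function of $\mathbf c$ differs from it with probability at most $2\varepsilon'$. Fano's inequality gives the claim. ∎

### A.4 Implementation Details

For fixed $\beta$, the tables $\Gamma_j$ and $a_j$ have total size polynomial in $\kappa$, because $t\le j_0+\kappa$. They are public, are sampled once, and serve all dimensions, encoders and private factors. By Lemma 1, a random choice succeeds with probability at least $0.99$. We do not give a deterministic polynomial-time construction. Given the tables, encrypting or decrypting a vector takes $O(\kappa)$ table lookups and $O(n\kappa)$ arithmetic operations.
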